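\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\LARGE\bf From Cardano-Lyapunov to Li\'enard: Small-Time Global Boundary Controllability of Polynomial Convection-Reaction-Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which one-dimensional convection-reaction-diffusion PDEs with polynomial nonlinearities can be driven to the zero equilibrium, from every continuous initial state and in arbitrarily small time, by one Dirichlet actuator, the other end being held at zero. This is possible if and only if the Li\'enard equation of the steady states has no solution that blows up in the direction of the actuator. Under this condition the PDE is globally exactly controllable to trajectories, and a sampled-data feedback stabilizes it globally in any fixed time. For a superlinear, non-dissipative reaction of higher degree than the convection, the condition is necessary even for global asymptotic stabilization. For $u_t=\epsilon u_{xx}-(u^2)_x+\lambda u^3$ with $\lambda>0$, it reads $\epsilon\lambda>1/2$. When $\epsilon\lambda\le1/2$, some initial states blow up under every control.
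\end{abstract}

\section{Introduction and Main Result}

\subsection{The Cardano-Lyapunov formula}

Belhadjoudja, Krsti\'c, Maghenem, and Witrant study in their 2024 paper \cite{source} the convection-reaction-diffusion (CRD) system
\begin{align}
&u_t=\epsilon u_{xx}+C(u)_x+R(u),\qquad x\in(0,1),\label{pde}\\
&u(0,t)=v(t),\qquad u(1,t)=0,\label{bc}
\end{align}
where $\epsilon>0$, $R(0)=0$, and $v$ is the control. For the flow convection $C=\pm u^2$, the counter-convection $C=u$, and the Buckmaster convection $C=u^3$, they write the derivative of $V=\frac12\int_0^1u^2dx$ as a polynomial in $v$. Extracting a root gives feedback laws in the spirit of Sontag's formula \cite{sontag}, under which $V$ decays at any prescribed rate, whatever the reaction.

That conclusion concerns regular closed-loop solutions, whose existence is left open in \cite[Remark 2]{source}. A more basic question lies behind this one. For which convections and reactions is there \emph{any} boundary control that achieves global and arbitrarily fast stabilization? We answer it for all polynomials $C$ and $R$.

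\subsection{Going beyond conditional stabilization: Framework}

The state space is $X:=\{u\in C^0[0,1]:u(1)=0\}$, with the maximum norm $\|\cdot\|$. A \emph{trajectory} on $[0,T]$ is a continuous function on $[0,1]\times[0,T]$ that vanishes at $x=1$ and solves \eqref{pde} classically for $0<x<1$, $t>0$. Its control $v=u(0,\cdot)$ is thus continuous. A \emph{sampled-data feedback} of period $T$ is a map $\mathcal V:X\to C^0[0,T]$, applied as $v(t)=\mathcal V(u(jT))(t-jT)$ on $[jT,(j+1)T]$.

Let $y=1-x$ be the distance from the unactuated end. A steady state $u=\phi(y)$ of \eqref{pde} solves the Li\'enard equation
\begin{equation}\label{lienard}
\boxed{\ \epsilon\phi''-C'(\phi)\phi'+R(\phi)=0\ }
\end{equation}
This equation is \emph{forward complete} if its solutions exist for all $y\ge0$, whatever $\phi(0)$ and $\phi'(0)$.

Let $m$ and $p$ be the degrees of $C$ and $R$, the zero polynomial having degree $0$, and let $\lambda$ be the leading coefficient of $R$. We say that
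\begin{itemize}
\item $C$ is \emph{inflowing} if $m\ge3$ is odd and the leading coefficient of $C$ is negative, so that large values of either sign travel away from the actuator;
\item $R$ is \emph{focusing} if $p\ge3$ is odd and $\lambda>0$;
\item $R$ is \emph{explosive} if $p>\max\{m,1\}$ and either $p$ is even or $R$ is focusing.
\end{itemize}

\subsection{Going beyond conditional stabilization: Motivation}

The example that motivates \cite{source} is
\begin{equation}\label{bench}
u_t=\epsilon u_{xx}-(u^2)_x+\lambda u^3,\qquad\lambda>0.
\end{equation}
Its diffusion, convection, and reaction scale in the same way, so none is a perturbation of the others. The sequel \cite{sequel} obtains well-posed closed loops for PDEs that blow up, on an estimated region of attraction.

Without convection, more is known. Global null controllability holds for slightly superlinear reactions \cite{fcz,lebalch}. Coron and Tr\'elat \cite{ct} relate large-time controllability between steady states to the connectedness of the set of steady states. The closest result to ours is the recent theorem of L\"u and Wang \cite{luwang}, who prove small-time global exact controllability to trajectories for $u_t=u_{xx}+u^3$, with bounded data. Their proof uses the energy of that equation and a limiting heat equation for the amplitude of its oscillations.

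Superlinear convection, on the other hand, is known as an obstacle. The Burgers equation is not small-time globally null controllable, even from both ends \cite{gi}. The positive small-time results for it \cite{marbach,cx} and for its power-law generalizations \cite{robin} use an additional force acting on the whole interval.

\subsection{Main result}

\begin{thm}\label{main}
Let $\epsilon>0$, and let $C$ and $R$ be real polynomials with $R(0)=0$. For the system \eqref{pde}, \eqref{bc}, the following are equivalent.
\begin{itemize}
\item[(i)] Equation \eqref{lienard} is forward complete.
\item[(ii)] For every $T>0$, every $u_0\in X$, and every trajectory $\bar u$ on $[0,T]$, some trajectory satisfies $u(0)=u_0$ and $u(T)=\bar u(T)$.
\item[(iii)] For every $T>0$, every $u_0\in X$ can be steered to $0$ in time $T$.
\item[(iv)] For every $T>0$, there is a sampled-data feedback of period $T$ under which each $u_0\in X$ generates a unique trajectory on $[0,\infty)$, with $u(t)=0$ for $t\ge T$, and $\sup_t\|u(t)\|=O(\|u_0\|)$ as $u_0\to0$.
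\end{itemize}
If $R$ is explosive, they are also equivalent to the following.
\begin{itemize}
\item[(v)] From every $u_0\in X$ starts a trajectory on $[0,\infty)$ with $\|u(t)\|\to0$.
\end{itemize}
\end{thm}

Proposition \ref{class} below turns (i) into a finite test on the coefficients. For the convections of \cite{source} it gives the following.

\begin{corol}\label{cor}
For a polynomial $R$ with $R(0)=0$, properties (i)--(iv) hold
\begin{itemize}
\item for $C=\pm u^2$, if and only if $R$ is focusing and either $p\ge5$ or $\epsilon\lambda>1/2$;
\item for $C=u$ or $C=0$, if and only if $p\le1$ or $R$ is focusing;
\item for $C=u^3$, never;
\item for $C=-u^3$, if and only if $p\le3$ or $R$ is focusing.
\end{itemize}
For \eqref{bench} with $\epsilon\lambda\le1/2$, there are a smooth $u_0$ and a time $t_0>0$ such that no trajectory from $u_0$ exists on $[0,t_0]$.
\end{corol}

Convection can therefore enable global control. With $R=u^2$, some states blow up under every control if $C=0$ (Section \ref{obs}), while all states can be steered to zero in any time if $C=-u^3$. This is the sign set aside in \cite[Remark 1]{source}, because $V$ may fail to be a control Lyapunov function for it. For \eqref{bench}, it is a \emph{stronger} reaction that restores controllability.

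Section \ref{ode} analyzes \eqref{lienard}. Section \ref{con} constructs the controls by minimizing the final error under a bound on the rate of the control. We show that the nodal domains created by the minimizer all survive until the final time, and that travelling waves forbid this when the bound is large, unless the error is small. Section \ref{obs} proves necessity.

Some ingredients are borrowed. Bang-bang and finite-switching properties of minimax controls are classical for the linear heat equation \cite{gw,karafiat}. Bounding the slope at the unactuated end through the first nodal domain is also a key step in \cite{luwang}. Steady states that blow up serve as an obstruction in \cite{ct}. Phase portraits at infinity of polynomial Li\'enard equations are studied in \cite{dh}.

\section{The Li\'enard Equation}\label{ode}

Until Section \ref{ex}, we rescale time, set $f:=(C(0)-C)/\epsilon$, and write $R$ for $R/\epsilon$. The PDE becomes
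\begin{equation}\label{norm}
u_t+f(u)_x=u_{xx}+R(u).
\end{equation}
The leading coefficients of $f$ and $R$ are denoted by $a$ and $\lambda$. By \emph{reflection} we mean the change $u\to-u$, which replaces $f(s),R(s)$ by $-f(-s),-R(-s)$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line.

A travelling wave $w=\phi(1-x+ct)$ solves \eqref{norm} when
\begin{equation}\label{tw}
\phi''+(f'(\phi)-c)\phi'+R(\phi)=0,
\end{equation}
and $c=0$ gives \eqref{lienard}. We single out four types of pairs:
\begin{itemize}
\item[(L)] $m\le1$ and $p\le1$;
\item[(C)] inflowing convection and $p\le m$;
\item[(R1)] inflowing convection, focusing reaction, and $p>m$;
\item[(R2)] non-inflowing convection, focusing reaction, and either $p>2m-1$, or $p=2m-1$ and $4\lambda>ma^2$.
\end{itemize}
Each type is invariant under reflection. For the last three, set
\[
q:=\tfrac12(\max\{m,p\}-1)\ge1,\qquad k:=q+1 .
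\]

\subsection{The return map}

Consider type (R2), for which $p=2k-1$ and $m\le k$. Write
\[
\phi=r\sin\theta,\quad\phi'=r^k\cos\theta,\quad\rho=1/r,\quad\gamma=c\rho^q .
\]
Equation \eqref{tw} becomes
\begin{equation}\label{polar}
\theta'=\frac{r^qD}{k\cos^2\theta+\sin^2\theta},\qquad\frac{d\log r}{d\theta}=H,
\end{equation}
where
\begin{align*}
N&:=\big(\rho^qf'(\tfrac{\sin\theta}{\rho})-\gamma\big)\cos\theta+\rho^pR(\tfrac{\sin\theta}{\rho}),\\
D&:=k\cos^2\theta+N\sin\theta,\qquad H:=\frac{(\sin\theta-N)\cos\theta}{D}.
\end{align*}
The function $N$ is a polynomial in $\rho,\gamma,\sin\theta,\cos\theta$. Let $\hat a:=a$ if $m=k$, and $\hat a:=0$ otherwise. At $\rho=\gamma=0$,
\[
D=k\cos^2\theta+\hat ak\cos\theta\sin^k\theta+\lambda\sin^{2k}\theta>0,
\]
because $k\hat a^2<4\lambda$. Hence, for small $\rho$ and $\gamma$, the orbit turns around the origin. During a turn, $r$ varies by a bounded factor, $\phi$ vanishes twice, and $y$ increases by an amount between $\kappa r^{-q}$ and $Kr^{-q}$.

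Let $\Delta(\rho,\gamma)$ be the increment of $\log r$ from $\theta=0$ to $\theta=2\pi$, as a function of the initial values of $\rho$ and $\gamma$. Since $d\rho/d\theta=-\rho H$ and $d\gamma/d\theta=-q\gamma H$, it is analytic near $(0,0)$. A direct computation gives
\begin{equation}\label{HN}
\partial_NH=-\cos\theta\,(k\cos^2\theta+\sin^2\theta)/D^2 ,
\end{equation}
so $\partial_\gamma\Delta(0,0)>0$. If $\hat a=0$ or $k$ is even, then $H$ is odd in $\theta$ at $\rho=\gamma=0$, and $\Delta(0,0)=0$. Otherwise $k$ is odd and $\hat a<0$. Then $\Delta(0,0)>0$, since \eqref{HN} shows that $\Delta(0,0)$ is strictly decreasing in $\hat a$.

Exactly one of three cases occurs as $\rho\to0$:
\begin{align*}
&\Delta(\rho,0)=O(\rho^q)&&\text{(neutral)},\\
&\Delta(\rho,0)\sim-\kappa\rho^j,\quad1\le j<q&&\text{(damped)},\\
&\Delta(\rho,0)\sim\kappa\rho^j,\quad0\le j<q&&\text{(amplified)}.
\end{align*}
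The first $q$ Taylor coefficients of $\Delta(\cdot,0)$, which are given by quadratures, decide between them.

\subsection{The completeness test}

We call the pair \emph{admissible} if it is of type (L), (C), or (R1), or of type (R2) and not amplified.

\begin{prop}\label{class}
Equation \eqref{lienard} is forward complete if and only if the pair is admissible. Moreover:
\begin{itemize}
\item[(a)] If the pair is of none of the four types, then, up to reflection, some solution has $\phi'>0$ and tends to $+\infty$ at a finite $y$. If $R$ is explosive, we may also assume that $R(s)\le-\kappa|s|^p$ for large negative $s$.
\item[(b)] In the amplified case, some solution makes infinitely many turns on a bounded $y$-interval, with $r\to\infty$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Suppose that $P>0$ satisfies $\int^\infty ds/P<\infty$ and
\begin{equation}\label{Pineq}
P(P'+f')+R<0\quad\text{for large }s.
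\end{equation}
Then the region where $\phi$ is large and $\phi'\ge P(\phi)$ is forward invariant, and its orbits blow up as claimed.

If $p>\max\{m,1\}$ and $R$ is not focusing, we may assume $\lambda<0$ by reflection, and $P=s^{5/4}$ satisfies \eqref{Pineq}. In all remaining cases, $m\ge2$, the convection is not inflowing, and either $p<2m-1$, or $p=2m-1$ and $4\lambda\le ma^2$. We may assume $a<0$. For $P=\frac{|a|}2s^m+s^{m-1/2}$,
\[
P(P'+f')=-\tfrac{ma^2}4s^{2m-1}-\tfrac{|a|}4s^{2m-\frac32}+O(s^{2m-2}),
\]
and \eqref{Pineq} holds again. An explosive $R$ is either focusing, or of even degree with $\lambda<0$ by the first choice above. This gives the last assertion of (a).

(b) The radii after successive turns satisfy $r_{n+1}\ge r_n(1+\kappa r_n^{-j})$ if $r_0$ is large. Thus $r_n\to\infty$ and $r_n^{-q}\le K(r_n^{j-q}-r_{n+1}^{j-q})$, so the durations of the turns are summable.

It remains to show that admissible pairs are forward complete. Type (L) is linear. For type (C), put $\psi=\phi'+f(\phi)$, so that $\phi'=\psi-f(\phi)$ and $\psi'=-R(\phi)$. The first equation gives $|f(\phi(y))|\le K+\max_{[0,y]}|\psi|$. Since $|R|\le K(1+|f|)$, Gronwall's lemma applies.

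For type (R1), let $G(s):=\int_0^sR$ and $E:=\frac12\phi'^2+G(\phi)$. Along \eqref{tw},
\begin{equation}\label{energy}
E'=(c-f'(\phi))\phi'^2 .
\end{equation}
As $f'$ is bounded below and $G$ is coercive, \eqref{tw} is forward complete for every $c$.

In the damped case, $r$ decreases over each turn when it is large. In the neutral case, fix any $c$. Then $\Delta(\rho,c\rho^q)=O(\rho^q)$ is bounded by a constant times the duration of the turn. Therefore
\begin{equation}\label{neutral}
|\log r(y_1)-\log r(y_2)|\le K(1+|y_1-y_2|)
\end{equation}
on any interval where $r$ is large, and all solutions exist on $\mathbb R$.
\end{proof}

\subsection{Large travelling waves}

\begin{lem}\label{waves}
Let the pair be admissible, of type (R1) or (R2). Let $T,B>0$ and $Q_B:=[-B,B]^2$.
\begin{itemize}
\item[(a)] There is $\kappa_0>0$ with the following property. For every large $A$, there are $c\ge1$ and a solution of \eqref{tw} on $[0,1+cT]$ that satisfies $|\phi|<A$ and $(\phi,\phi')\notin Q_B$, and has at least $\kappa_0A^q$ zeros in $(1,cT/2)$.
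\item[(b)] There are $c\ge1$ and $L>B$ such that every solution of \eqref{tw} with $(\phi,\phi')(0)\in Q_B$ exists and satisfies $|\phi|<L$ for $|y|\le1+cT$.
\end{itemize}
\end{lem}

\begin{proof}
In the neutral case, take $c=\max\{1,4/T\}$. Estimate \eqref{neutral} gives (b). It also gives (a), for the orbit that starts at $r=A/K$ with $K$ large.

In the damped case, $\Delta(0,0)=0$, and the implicit function theorem solves $\Delta(\rho,\gamma)=0$ with $\gamma\sim\kappa\rho^j$. For the speed $c=\gamma\rho^{-q}$, which tends to $+\infty$ as $\rho\to0$, we obtain a periodic orbit. Its radius is of order $1/\rho$ and its period is of order $\rho^q$. This proves (a). It also proves (b), since the orbit surrounds $Q_B$ for small $\rho$.

For type (R1), take $b$ large and $c=ab^{m-1}$. For a small fixed $\kappa_1$, we have $f'(\phi)<c$ on $\{E\le2\kappa_1b^{p+1}\}$, so $E$ is nondecreasing there by \eqref{energy}. Backward orbits from $Q_B$ are therefore bounded. Forward orbits are global, and (b) follows by compactness of $Q_B$.

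For (a), start from $\phi=0$ with $E=\kappa_1b^{p+1}$. Then $E\ge\kappa_1b^{p+1}$ for $y\ge0$, so the orbit avoids $Q_B$. Set
\begin{align*}
&F(s):=f(s)-cs,&&\psi:=\phi'+F(\phi),\\
&\mathcal E:=\tfrac12\psi^2+G(\phi),&&\Psi:=b^m+b^k .
\end{align*}
Then $\psi'=-R(\phi)$ and $\mathcal E'=F(\phi)\psi'$. For $|\phi|\ge2b$, we have $F(\phi)\sgn\phi\ge ab^m$, and $\mathcal E$ decreases. In the strip $|\phi|\le2b$, we have $|F|\le Kb^m$, $|R|\le Kb^p$, and $|G|\le K\Psi^2$.

Let $\Theta$ be a large constant, and suppose that $\mathcal E$ reaches $\Theta^2\Psi^2$ from below. This happens in the strip. The orbit then crosses the rest of the strip with $|\psi|\ge\Theta\Psi$ and $|\phi'|\ge\Theta\Psi/2$, while $\mathcal E$ changes by at most
\[
Kb^{m+p+1}/(\Theta\Psi)\le Kb^m\Psi/\Theta .
\]
Say that it leaves at $\phi=2b$. It can return only when $\psi\le F(2b)$. By then $\mathcal E$ has lost at least $ab^m\Theta\Psi/2$, which is more than it gained. Hence $\mathcal E\le2\Theta^2\Psi^2$ and $|\psi|\le K\Psi$ for all $y\ge0$. It follows that $|\phi|\le Kb$, from the bound on $G$ if $k\ge m$, and from $\phi'=\psi-F(\phi)$ if $k<m$.

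Finally, take $\kappa_2$ small. Where $|\phi|\le\kappa_2b$, the lower bound on $E$ gives $|\phi'|\ge\kappa b^k$. Elsewhere $|\psi'|\ge\kappa b^p$. Consecutive zeros of $\phi$ are thus at most $K(b^{-q}+b^{m-p})$ apart. The number of zeros in $(1,cT/2)$ is at least $\kappa\min\{b^{m-1+q},b^{p-1}\}\ge\kappa b^q$. Taking $b$ proportional to $A$ proves (a).
\end{proof}

\section{Construction of the Controls}\label{con}

In this section we prove that admissible pairs satisfy (ii). We use freely the standard local existence, continuous dependence, smoothing, and comparison results for \eqref{norm}, see \cite{lsu}. A trajectory is called \emph{regular} if its initial state is $C^2$ and its control is Lipschitz. In that case $u_x$ is continuous on the closed rectangle, by $L^r$ theory, and $u_t$ is bounded, by the maximum principle applied to time increments.

\subsection{Reduction to an ordered approximate problem}

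The following local result is standard.

\begin{lem}\label{local}
Let $\bar u$ be a trajectory on $[0,T]$. Every $u_0\in X$ close enough to $\bar u(0)$ is the initial state of a trajectory with $u(T)=\bar u(T)$ and $\sup_t\|u(t)-\bar u(t)\|\le K\|u_0-\bar u(0)\|$.
\end{lem}

\begin{proof}
Extend $e_0=u_0-\bar u(0)$ evenly to $[-1,1]$. For continuous $z$ with $|z|\le1$, let $b_1=\int_0^1f'(\bar u+sz)ds$ and $b_0=\int_0^1R'(\bar u+sz)ds$ for $x>0$, and $b_1=b_0=0$ for $x<0$. The Dirichlet problem
\[
e_t+(b_1e)_x=e_{xx}+b_0e+U\,1_{(-2/3,-1/3)},\quad e(0)=e_0,
\]
admits a control with $e(T)=0$ and $\|U\|_{L^2}\le K\|e_0\|$, where $K$ depends only on $T$ and on bounds for $|b_0|,|b_1|$ \cite{fi,dfgz}. These solutions are bounded by $K\|e_0\|$ and equicontinuous, uniformly in $z$ \cite[Ch.~III]{lsu}. If $K\|e_0\|\le1$, Kakutani's theorem gives a fixed point $e=z$. Take $u=\bar u+e$ on $[0,1]$.
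\end{proof}

By linearity, Lemma \ref{local} proves (ii) for type (L). For the other types we prove the following.

\begin{prop}\label{approx}
Let the pair be admissible and not of type (L). Let $\bar u$ be a regular trajectory, and let $u_0\in X\cap C^2[0,1]$ satisfy $u_0>\bar u(0)$ on $[0,1)$. For every small enough $T>0$ and every $\delta>0$, some trajectory from $u_0$ satisfies $\|u(T)-\bar u(T)\|\le\delta$.
\end{prop}

Let us deduce (ii). By Proposition \ref{approx} and Lemma \ref{local}, a $C^2$ state that lies strictly above a regular trajectory on $[0,1)$ can be steered exactly onto it, in arbitrarily small time. By reflection, the same holds from below.

Now let $u_0$ and $\bar u$ be as in (ii). Approximate the control of $\bar u$ on $[0,T/2]$ by a smooth one with the same initial value. This gives a trajectory $\tilde u$, smooth for $t>0$, with $\tilde u(T/2)$ so close to $\bar u(T/2)$ that Lemma \ref{local} applies on $[T/2,T]$. From $u_0$, hold the control constant until a small time $t_0$, so that $u(t_0)$ is smooth.

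Let $\hat u$ start at time $t_0$ from $M(1-x)$, with the constant control $M$. For large $M$, it starts strictly above $u(t_0)$, and it stays strictly above $\tilde u$, on $[0,1)$, during a short time. Within that time, steer $u$ onto $\hat u$, and then onto $\tilde u$. Follow $\tilde u$ until $T/2$ and apply Lemma \ref{local}. This proves (ii).

The rest of the section proves Proposition \ref{approx}.

\subsection{Counting sign changes}

The difference $d$ of two bounded solutions of \eqref{norm}, one of which has a bounded $x$-derivative, solves
\begin{equation}\label{lin}
d_t=d_{xx}+b_1d_x+b_0d
\end{equation}
with bounded coefficients. We recall two facts about \eqref{lin} on a rectangle.

\emph{Path principle} (see \cite{matano}). By the maximum principle, each point $(x,t)$ with $d\ne0$ is joined to the parabolic boundary by a path in $\{d\neq0\}$ that uses only times $\le t$. Disjoint paths preserve the order of their endpoints. In particular, the number $Z(t)$ of sign changes of $d(\cdot,t)$ is at most the number of sign changes along the parabolic boundary.

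\emph{Angenent's theorem} \cite{angenent}. Assume that $\partial_tb_1$ and $\partial_xb_1$ are also bounded, and that $d\not\equiv0$ vanishes at both ends. Then $d(\cdot,t)$ has finitely many zeros in $[0,1]$ for $t>0$. Their number is nonincreasing, and it drops strictly across any time at which $d=d_x=0$ somewhere in $[0,1]$.

We denote by $\Gamma$ the path that runs along the bottom of the rectangle from $x=1$ to $x=0$, and then up the actuated side.

\begin{lem}\label{count}
Let $d$ be the difference of a regular trajectory and a travelling wave on $[0,1]\times[0,t_1]$. Assume that $d\ne0$ at the corners, that $d$ has finitely many zeros on $\Gamma$, and that $d_td_x<0$ at each zero on $\{x=1\}$. Let $Z_\Gamma$ and $Z_{\rm out}$ count the sign changes on $\Gamma$ and on $\{x=1\}$. Then
\begin{equation}\label{balance}
Z(t_1)+Z_{\rm out}\le Z_\Gamma .
\end{equation}
The inequality is strict if $d=d_x=0\ne d_t$ at an interior point.
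\end{lem}

\begin{proof}
Cut the rectangle into time slabs, at times when $d\ne0$ at both ends. On a slab with no zero on $\{x=1\}$, the path principle shows that $Z$ increases by at most the number of sign changes on $\{x=0\}$.

At a zero on $\{x=1\}$, a curve of simple zeros leaves the domain with velocity $-d_t/d_x>0$, so one sign change disappears. At an interior point as in the statement, $d_{xx}=d_t\neq0$, so two sign changes disappear. Around each such point, use a thin slab and cut out a small box, with $d\ne0$ on those vertical sides of the box that lie in $0<x<1$. Apply the path principle to the rest of the slab, and sum over the slabs.
\end{proof}

For $d=u-\phi(1-x+ct)$ with $c>0$, we have $d_t=-c\phi'$ and $d_x=u_x+\phi'$ on $\{x=1\}$. The condition $d_td_x<0$ therefore holds if $|u_x(1,t)|\le B$ and $(\phi,\phi')$ avoids $Q_B$.

\subsection{The minimax control}

Let $\bar v$ be the control of $\bar u$, and put $e:=u-\bar u$. We use controls of the form
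\[
v=\bar v+g,\qquad g(t)=e(0,0)+\int_0^th(s)\,ds .
\]
Let $u^0\ge\bar u$ be the trajectory from $u_0$ with $h=0$. Fix $T\le1$ so small that $\bar u$ and $u^0$ exist on $[0,T]$. Let $K_0$ bound $|\bar u|$, $|\bar u_x|$, $|u^0|$, and $|u^0_x|$.

For type (C), the functions $\pm Me^{\nu x}$ are a supersolution and a subsolution, for a large fixed $\nu$ and all large $M$. Hence every control gives a trajectory on $[0,T]$, and
\begin{equation}\label{apriori}
|u|\le K(1+\max|v|).
\end{equation}

For types (R1) and (R2), we provisionally truncate the equation at a level $L>K_0$. That is, we compose $f$ and $R$ with $s\mapsto L\chi(s/L)$, where $\chi$ is smooth, equals the identity on $[-1,1]$, is locally constant outside $[-2,2]$, and satisfies $|\chi(s)|\le|s|$. Again every control gives a trajectory on $[0,T]$. In all cases
\begin{equation}\label{growth}
|f''(s)|+|R'(s)|\le K(1+|s|^{2q}),
\end{equation}
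with $K$ independent of $L$.

We select the control by solving
\begin{equation}\label{minimax}
\boxed{\ J(\Lambda):=\min\big\{\|e(T)\|:\ \|h\|_{L^\infty(0,T)}\le\Lambda\big\}\ }
\end{equation}
By the Arzel\`a-Ascoli theorem and continuous dependence, the minimum is attained, and $J$ is continuous and nonincreasing.

\begin{lem}\label{alt}
Let $\Lambda>0$ and $J(\Lambda)>0$, and let $h$ be a minimizer. There are times $0=\tau_0<\dots<\tau_{S+1}=T$ such that, for $0\le j\le S$:
\begin{itemize}
\item[(a)] $h=(-1)^{j+1}\Lambda$ a.e.\ on $(\tau_j,\tau_{j+1})$, and $(-1)^jg(\tau_j)>0$.
\item[(b)] The connected components $\Omega_j$ of $\{e\ne0\}$ that contain the points $(0,\tau_j)$ are distinct. Each $\Omega_j$ contains a point $(x_j,T)$ where $|e|=J(\Lambda)$. If $j<S$, then $\Omega_j$ does not meet $\{x=0,\ t\ge\tau_{j+1}\}$.
\item[(c)] $|u_x(1,t)|\le K_0$ on $[0,T]$.
\end{itemize}
\end{lem}

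\begin{proof}
\emph{Step 1: the switching function.} Call $x$ a contact point if $|e(x,T)|=J(\Lambda)$, and give it the sign of $e(x,T)$. Let $\zeta^t$ be the response of the equation linearized at $u$ to a unit step in the control at time $t$. By optimality, no feasible linearized variation strictly decreases $|e(\cdot,T)|$ at all contact points.

The Hahn-Banach theorem then gives a measure $\mu\ne0$, carried by the contact points and having their signs, such that
\[
\int_0^T(\tilde h-h)\sigma\,dt\ge0,\qquad\sigma(t):=\int\zeta^t(x,T)\,d\mu(x),
\]
whenever $|\tilde h|\le\Lambda$. Thus $h=-\Lambda\sgn\sigma$ a.e.\ on $\{\sigma\ne0\}$. Let $\pi$ solve
\[
-\pi_t=\pi_{xx}+f'(u)\pi_x+R'(u)\pi,\qquad\pi(T)=\mu|_{(0,1)},
\]
with zero boundary values. Integration by parts gives
\begin{equation}\label{sigma}
\sigma(t)=\mu(\{0\})+\int_t^T\pi_x(0,s)\,ds .
\end{equation}
If $\pi\equiv0$, then $\sigma$ is a nonzero constant. Otherwise Angenent's theorem applies in reversed time, because $u$ is regular. It shows that the zeros of $\sigma'$ in $(0,T)$ are isolated. In both cases $\sigma\ne0$ a.e.

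\emph{Step 2: alternation.} Suppose that $\sigma$ takes alternating signs $s_0,\dots,s_S$ at increasing times. We claim that there are contact points $x_0>\dots>x_S$ with these signs.

Cut $[0,1]$ into finitely many intervals, each containing contact points of a single sign. In each interval, approximate $\mu$ weakly by smooth functions of that sign supported in its interior. Denote the approximations by $\mu_n$, with associated $\pi_n$ and $\sigma_n$. Since $\zeta^t(\cdot,T)$ is continuous for $t<T$, we have $\sigma_n\to\sigma$ pointwise on $[0,T)$. So $\sigma_n$ takes the signs $s_0,\dots,s_S$ for large $n$.

By \eqref{sigma} and $\sigma_n(T)=0$, the function $\partial_x\pi_n(0,\cdot)$ also takes these signs, in this order. By the path principle in reversed time, $\mu_n$ takes them from right to left. This proves the claim.

In particular, $\sigma$ has finitely many sign changes. Let $S$ be their number and $\tau_1,\dots,\tau_S$ their locations. Then $h=-s_j\Lambda$ on $(\tau_j,\tau_{j+1})$.

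\emph{Step 3: nodal domains.} Join each $(x_j,T)$ to a point of $\Gamma$ by a path $\mathcal P_j$ in $\{e\ne0\}$. The endpoints are ordered along $\Gamma$, and $e>0$ on the bottom for $x<1$. So $g$ takes the signs $s_0,\dots,s_S$ in this order. If $s_0=-1$, then, since $g(0)>0$, the derivative $h$ takes $S+1$ alternating signs starting with $-1$. This is impossible, because $h$ has $S+1$ pieces and the first one has the sign $-s_0=1$. Hence $s_j=(-1)^j$.

The function $g$ thus starts positive and decreasing, has $S+1$ monotone pieces, and changes sign at least $S$ times. If one of the first $S$ pieces had no sign change, then the piece after the earliest such one would have none either. That would leave at most $S-1$ sign changes. This proves (a).

It follows that $\Gamma\cap\{e\ne0\}$ consists of arcs $\Gamma_0,\dots,\Gamma_S$ of alternating signs, with $(0,\tau_j)\in\Gamma_j$, and of at most one further arc. By order and parity, $\mathcal P_j$ ends on $\Gamma_j$. The component $\Omega_j$ cannot cross the paths $\mathcal P_{j\pm1}$, when they exist, because they have the opposite sign. Therefore
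\begin{equation}\label{arcs}
\Omega_j\cap\Gamma=\Gamma_j ,
\end{equation}
and (b) follows.

Consider a point close to $\{x=1\}$ where $e\ne0$, and join it to $\Gamma$. A negative path would have to cross $\mathcal P_0$. A positive path cannot cross $\mathcal P_1$, and if $S=0$ there is only one positive arc. So the point lies in $\Omega_0$.

On $\Gamma_0$ we have $u\le u^0$, since $g$ decreases there. As $\{u>u^0\}\subset\{e>0\}$, the path principle for $u-u^0$ gives $u\le u^0$ on $\Omega_0$. Hence $\bar u\le u\le u^0$ near $\{x=1\}$, which proves (c).
\end{proof}

\subsection{Lowerbounding the nodal widths}

Assume that $J(\Lambda)\ge\delta$, and let $n$ be the number of switching times in $(0,T/2]$. For $0\le j<n$, let $\ell_j$ be the measure of the slice $\Omega_j\cap\{t=T/2\}$. Let $A_j$ be the larger of $3$ and the maximum of $|e|$ on this slice.

\begin{lem}\label{thin}
There is $\eta>0$, independent of $\Lambda$ and $L$, such that $\ell_j\ge\eta A_j^{-q}(\log A_j)^{-1/2}$. Consequently,
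\begin{equation}\label{sum}
\sum_{j<n}A_j^{-q}(\log A_j)^{-1/2}\le1/\eta .
\end{equation}
\end{lem}

\begin{proof}
By reflection, assume $e>0$ on $\Omega_j$. For $t\ge T/2$, the function $z:=e\,1_{\Omega_j}$ is Lipschitz and vanishes at both ends. Let $\beta$ be $C^2$ and convex, with $\beta(0)=\beta'(0)=0$, and multiply the equation of $e$ by $\beta'(z)$. Removing an exact derivative, we find that the convective term is
\begin{multline*}
\int\beta''(z)z_x\,[f(\bar u+z)-f(\bar u)]\,dx\\
=-\int\bar u_x\int_0^z\beta''(s)[f'(\bar u+s)-f'(\bar u)]\,ds\,dx .
\end{multline*}
By \eqref{growth}, with $\omega(t):=K(1+\|z(t)\|^{2q})$, we obtain
\[
\frac d{dt}\int\beta(z)+\int\beta''(z)z_x^2\le\omega\int z\beta'(z).
\]

We now use Nash's iteration \cite{nash}. Put $\tilde z:=z\exp(-\int_{T/2}^t\omega)$. Taking powers for $\beta$, and approximating $\beta(s)=s$, we see that $\|\tilde z\|_{L^r}$ is nonincreasing for $r=1,2,4,\dots,\infty$. For finite $r$ in this list, we also get
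\[
\frac d{dt}\|\tilde z^r\|_{L^2}^2\le-2\|(\tilde z^r)_x\|_{L^2}^2 .
\]
Nash's inequality $\|w\|_{L^2}^6\le K\|w_x\|_{L^2}^2\|w\|_{L^1}^4$ then gives
\[
\|\tilde z(t+s)\|_{L^{2r}}\le(K/s)^{1/(4r)}\|\tilde z(t)\|_{L^r}.
\]
Iterating over the time steps $s/2,s/4,\dots$ yields $\|\tilde z(t+s)\|\le Ks^{-1/2}\|\tilde z(t)\|_{L^1}$.

Suppose that $\ell_j<\ell:=\eta A_j^{-q}(\log A_j)^{-1/2}$, with $\eta<1$. As long as $\int_{T/2}^t\|z\|^{2q}\le1$, we have
\begin{equation}\label{decay}
\|z(t)\|\le KA_j\min\{1,\ \ell\,(t-T/2)^{-1/2}\}.
\end{equation}
Since $q\ge1$, this implies
\[
\int_{T/2}^t\|z\|^{2q}\le KA_j^{2q}\ell^2\Big(1+\log\frac1\ell\Big)\le K\eta^2\Big(1+\log\frac1\eta\Big).
\]
For small $\eta$, the last bound is less than $1$, so \eqref{decay} holds up to $T$. Then $\|z(T)\|\le K\eta/\sqrt T<\delta$ for small $\eta$, contradicting Lemma \ref{alt}(b). Finally, \eqref{sum} follows from $\sum\ell_j\le1$.
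\end{proof}

\subsection{Dominant convection}

We prove Proposition \ref{approx} for type (C). Assume that $J(\Lambda)\ge\delta$, with $\Lambda$ large. We first show that the minimizer cannot keep a large value for long, since it would launch a front that violates Lemma \ref{alt}(c).

As $m$ is odd and $a>0$, there is $\kappa_3>0$ such that, for large $b$ and all $s\le b$,
\[
f(b)-f(s)\ge4\kappa_3(b^{m-1}+|s|^{m-1})(b-s).
\]
Set $c:=\kappa_3b^{m-1}$ and
\[
P(s):=\begin{cases}\nu s,&s\ge b,\\ \nu b+f(b)-f(s)-2c(b-s),&s\le b.\end{cases}
\]
The quantity $P(P'+f'-c)$ is at least $\kappa_3\nu s^m$ for $s>b$. For $s<b$ it equals $cP$, which is at least $\kappa_3\nu b^m$, and at least $2\kappa_3c|s|^m$ when $s\le-b$. Since $p\le m$, we can fix $\nu$ such that, for all large $b$,
\begin{equation}\label{sub}
P(P'+f'-c)+R\ge0 .
\end{equation}

Let $\psi$ solve $\psi'=-P(\psi)$ on $(-\infty,0)$, with $\psi(0^-)=-\infty$. It vanishes at $-\xi$, where $\xi=\int_{-\infty}^0ds/P\le1$ for large $b$. Moreover, $\psi(-1-\xi)\le e^\nu b$. By \eqref{sub}, the function $\psi(x-c(t-t_0))$ is a subsolution of \eqref{norm} for $x<c(t-t_0)$.

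Suppose that $v\ge e^\nu b$ on $[t_0,t_0+2/c]\subset[0,T]$. By comparison, $u$ stays above this subsolution until $t_1:=t_0+(1+\xi)/c$. At that time both vanish at $x=1$. Hence $-u_x(1,t_1)\ge P(0)\ge\nu b$, which contradicts Lemma \ref{alt}(c) for large $b$. By reflection, $v\le-e^\nu b$ on such an interval is excluded too.

Let $M:=\max|v|$. The control is $2\Lambda$-Lipschitz, so $|v|\ge M/2$ on an interval of length $\min\{T,M/(4\Lambda)\}$. If $M$ is large, the choice $b=e^{-\nu}M/2$ shows that this length is at most $KM^{1-m}$. In all cases, $M\le K\Lambda^{1/m}$.

Each monotone piece of $g$ therefore lasts at most $K\Lambda^{1/m-1}$, and
\[
n+1\ge\kappa\Lambda^{(m-1)/m}.
\]
On the other hand, \eqref{apriori} gives $A_j\le K\Lambda^{1/m}$. With $q=(m-1)/2$, inequality \eqref{sum} yields
\[
n\le K\Lambda^{(m-1)/(2m)}\sqrt{\log\Lambda}.
\]
These bounds are incompatible for large $\Lambda$. Hence $J(\Lambda)<\delta$ for large $\Lambda$, as required.

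\subsection{Dominant reaction}

We turn to types (R1) and (R2). We first find a rate $\Lambda_0$ that works for every high truncation level, and then we remove the truncation.

\emph{Step 1: choice of $\Lambda_0$.} Assume that $J(\Lambda)\ge\delta$, and let $\mathcal N(A):=\#\{j<n:A_j\le A\}$. Exchanging the sums and using \eqref{sum}, we find
\begin{equation}\label{dyadic}
\sum_{i\ge2}\mathcal N(2^i)\,2^{-iq}\,i^{-1/2}\le2/\eta .
\end{equation}

Take $A\ge K_0+3$ large, and let $w=\phi(1-x+ct)$ be given by Lemma \ref{waves}(a) with $B=K_0+1$. Suppose that
\begin{equation}\label{large}
L\ge A,\qquad\Lambda>\operatorname{Lip}\big(\bar v-w(0,\cdot)\big).
\end{equation}
Then $w$ solves the truncated equation. We apply Lemma \ref{count} to $d=u-w$ with $t_1=T/2$, after a small shift of $\phi$ that makes $d\ne0$ at the corners. Write $Z_\phi I$ for the number of zeros of $\phi$ in an interval $I$. The four sides of the rectangle are counted as follows.
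\begin{itemize}
\item On the bottom, $d$ vanishes only where $|\phi|\le B$. It does so at most once in each interval of this set, because $|\phi'|>B>|u_0'|$ there. This gives at most $Z_\phi[0,1]+2$ zeros.
\item On $\{x=0\}$, $d$ is strictly monotone between switching times, by \eqref{large}. This gives at most $n+1$ zeros.
\item On $\{x=1\}$, Lemma \ref{alt}(c) ensures $d_td_x<0$ at each zero, and $Z_{\rm out}=Z_\phi[0,cT/2]$.
\item On the top, pick a maximum point of $|e|$ in each slice of $\Omega_j$, $j<n$. These points are ordered, by \eqref{arcs} and the path principle. At those with $A_j>2A$, the sign of $d$ is $(-1)^j$. Hence $Z(T/2)\ge n-1-2\mathcal N(2A)$.
\end{itemize}
The unknown number $n$ cancels in \eqref{balance}, leaving
\begin{equation}\label{key}
\kappa_0A^q\le2\mathcal N(2A)+4 .
\end{equation}

Fix a large $i_0$. Since $\sum i^{-1/2}=\infty$, there is $i_1$, independent of $\Lambda$ and $L$, such that \eqref{key} for $A=2^{i_0},\dots,2^{i_1}$ contradicts \eqref{dyadic}. Choose $\Lambda_0$ and $L_0$ satisfying \eqref{large} for these finitely many waves. We conclude that
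\[
J(\Lambda_0)<\delta\quad\text{for every truncation level }L\ge L_0 .
\]

\emph{Step 2: removal of the truncation.} Choose a new $B>K_0+\delta$ that also exceeds $|v|$ and $|\dot v|$ for all controls with $|h|\le\Lambda_0$. Take $c$ and $L$ from Lemma \ref{waves}(b), increasing $L$ so that $L\ge L_0$, and truncate at this level.

If $J(0)\le\delta$, then $u^0$ is the required trajectory. Otherwise $J(\Lambda)=\delta$ for some $\Lambda\in(0,\Lambda_0)$. Let $u$ be a corresponding minimizer. We show that $|u|\le L$, so that $u$ solves the original equation.

Suppose that $\{|u|>L\}$ is not empty. This set avoids the four sides of the rectangle, where $|u|<B$. It must contain a point $(x_*,t_*)$ with $u_t+cu_x\ne0$, since otherwise $u$ would be constant along a line that runs from this set to the boundary.

Let $w=\phi(1-x+ct)$ be the travelling wave of the truncated equation with $w=u$ and $w_x=u_x$ at $(x_*,t_*)$. It is globally defined. By Lemma \ref{waves}(b), $(\phi,\phi')$ avoids $Q_B$ on $[0,1+cT]$, for otherwise $|\phi|<L$ on that whole interval.

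For $d=u-w$, we have $d=d_x=0\ne d_t$ at $(x_*,t_*)$. The Jacobian of $(d,d_x)$ there is $-d_t^2\neq0$, so such a point persists under small shifts of $\phi$. We may thus assume $d\ne0$ at the corners. Lemmas \ref{count} and \ref{alt}(c) give
\begin{equation}\label{strict}
Z(T)+Z_{\rm out}<Z_\Gamma .
\end{equation}

Now let $\Gamma'$ be the path that goes up the side $x=1$ and then along the top. Both $\Gamma$ and $\Gamma'$ are parametrized by $y=1-x+ct\in[0,1+cT]$, and they have the same endpoints. On either path, $d$ vanishes only inside the maximal intervals $I$ on which $|\phi|\le B$.

On $\Gamma$, we have $|du/dy|<B$ because $c\ge1$, while $|\phi'|>B$ on $I$. So $d$ changes sign at most once in $I$, and only if its signs at the ends of $I$ differ. These end signs are the same on $\Gamma'$ as on $\Gamma$. Hence $Z_\Gamma\le Z_{\rm out}+Z(T)$, contradicting \eqref{strict}.

This completes the proof of Proposition \ref{approx}, and therefore of the implication (i)$\Rightarrow$(ii).

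\subsection{The feedback}

Taking $\bar u=0$ gives (ii)$\Rightarrow$(iii). Assume (iii). Let $\mathcal V(u_0)$ be the control of Lemma \ref{local}, with $\bar u=0$, when $u_0$ is small. Otherwise, let it be any control that steers $u_0$ to $0$ in time $T$. Then $\mathcal V(0)=0$, and (iv) holds. Clearly (iv) implies both (iii) and (v).

\begin{rem}\rm
Property (ii) also gives small-time approximate controllability between arbitrary states of $X$. Indeed, one can steer to $0$, wait, and join at the last moment a short trajectory that starts from the target.
\end{rem}

\section{Obstructions}\label{obs}

Assume that (i) fails. To finish the proof of Theorem \ref{main}, we show that (iii) fails, and that (v) fails if $R$ is explosive. We treat the two cases of Proposition \ref{class} in turn.

\subsection{Monotone blow-up}

In case (a), there is a positive steady state $\psi$ on some interval $(0,2\xi]$, $\xi<1/8$, with $\psi'<0$ and $\psi(0^+)=+\infty$. Extend it smoothly to $(0,1]$ so that $\psi(1/2)<0<\psi(1)$. Let $\chi\ge0$ be smooth, equal to $0$ on $(0,\xi]$ and to $1$ on $[2\xi,1]$. Set
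\[
W(x,t):=\psi(x-t)+Mt\,\chi(x-t),\qquad t<x\le1 .
\]
The residual $W_t+f(W)_x-W_{xx}-R(W)$ equals $-\psi'>0$ where $x-t\le\xi$. At $t=0$, it is positive on $[\xi,1]$ for large $M$.

By continuity, there is $t_0\in(0,1/8)$ such that $W$ is a supersolution for $t\le t_0$, with $W(1/2,t)<0<W(1,t)$. Since $W\to+\infty$ as $x\downarrow t$, every trajectory with $u_0\le\psi$ satisfies $u\le W$ for $t\le t_0$, whatever its control. Thus $u(1/2,t)<0$ for $t\le t_0$, and (iii) fails.

Suppose now that $R$ is explosive. The barrier gives $u\le K$ on $[1/4,1]\times[0,t_0]$. There, by Proposition \ref{class}(a), $-R(u)\ge\kappa|u|^p-K$. We use Kaplan's test function method \cite{kaplan}. Take a nonzero $\chi_1\in C_c^\infty(1/4,1)$, and put $\vartheta:=\chi_1^{2p}$ and $Y:=-\int u\vartheta\,dx$. Since $p>\max\{m,1\}$, the inequalities of Young and Jensen give
\[
\dot Y=-\int\big(u\vartheta''+f(u)\vartheta'+R(u)\vartheta\big)dx\ge\kappa|Y|^p-K .
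\]
The constants depend neither on $u_0\le\psi$ nor on the control. Choose a smooth $u_0\le\psi$ with $Y(0)$ so large that this inequality forces blow-up before $t_0$. Then no trajectory from $u_0$ exists on $[0,t_0]$, and (v) fails.

\subsection{Oscillatory blow-up}

In case (b), a translation gives a steady state $\psi$ on $(x_*,1]$, $x_*>0$, with simple zeros $z_1>z_2>\dots$ that tend to $x_*$. The heights of its arches tend to infinity. We may assume that all of them, and $|\psi(1)|$, exceed $1$.

Choose a smooth $u_0$, supported close to $[z_2,z_1]$, such that $u_0-\psi$ has no zero in $(z_3,1]$. Let $u$ be any trajectory from $u_0$, on any interval $[0,T]$. Pick $x_1\in(x_*,z_3)$ with $|\psi(x_1)|>\max|u|$.

On $[x_1,1]$, the difference $u-\psi$ never vanishes at the ends. Initially it has two fewer sign changes than $\psi$, and by the path principle this number cannot increase. But $\|u(T)\|\le1$ would give it at least as many sign changes as $\psi$. Hence $\|u(T)\|>1$ for every $T$ and every control. Both (iii) and (v) fail, and Theorem \ref{main} is proved.

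\section{Examples}\label{ex}

We first prove Corollary \ref{cor}. Here $f=as^m$, and in view of Proposition \ref{class}, only type (R2) needs discussion.

Let $m=k=2$. In the original coefficients, the condition $4\lambda>ma^2$ reads $4\lambda/\epsilon>2/\epsilon^2$, that is, $\epsilon\lambda>1/2$. In that case $\Delta(0,0)=0$ and $q=1$, so the pair is neutral. If $m=k=3$ and $a<0$, then $\Delta(0,0)>0$, so the pair is amplified.

Let $m<k$. The convection enters $N$ through the term $m\alpha\sin^{m-1}\theta\cos\theta$, where $\alpha:=a\rho^{k-m}$. Treating $\alpha$ as an independent variable, as we did for $\gamma$, we write $\Delta(\rho,0)=\tilde\Delta(\rho,\alpha)$ with $\tilde\Delta$ analytic. Conservation of $E$ gives $\tilde\Delta(\rho,0)=0$.
\begin{itemize}
\item For $m\le1$, we get $\Delta(\rho,0)=O(\alpha)=O(\rho^q)$, and the pair is neutral.
\item For $m=2$, the symmetry $\theta\to-\theta$ gives $\tilde\Delta(0,\alpha)=0$ as well. So $\Delta(\rho,0)=O(\rho\alpha)=O(\rho^q)$, and the pair is neutral.
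\item For $m=3$ and $a<0$, \eqref{HN} gives $\partial_\alpha\tilde\Delta(0,0)<0$. So $\Delta(\rho,0)\sim\kappa\rho^{q-2}$, and the pair is amplified.
\end{itemize}
Finally, \eqref{bench} with $\epsilon\lambda\le1/2$ has an explosive reaction and is of none of the four types. Section \ref{obs} then gives the unavoidable blow-up, and the corollary is proved.

The threshold for \eqref{bench} can be read from an explicit barrier. The function $-b/x$, $b\ne0$, is a steady state exactly when
\[
\lambda b^2-2b+2\epsilon=0 ,
\]
and this equation has a real root exactly when $\epsilon\lambda\le1/2$. By comparison, every trajectory with $u_0\ge0$ then satisfies $u\ge-b/x$, however negative the control.

The simulation in \cite{source} uses $\epsilon=0.0002$ and $\lambda=0.01$, for which the smaller root is $b\approx0.0002$. For these parameters, no feedback, including the Cardano-Lyapunov formula, can produce global trajectories from all smooth initial states. This is consistent with the conditional theorem of \cite{source}, and we make no claim about the particular initial state simulated there.

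\section{Conclusion}

For polynomial CRD PDEs with one Dirichlet actuator, we showed that small-time global controllability is equivalent to forward completeness of a planar ODE. For explosive reactions there is no intermediate behavior: either every state can be brought to rest in arbitrarily small time, or some state cannot be brought to rest even asymptotically. The feedback obtained here is sampled, has no closed form, and is only shown to be continuous at the origin. A continuous static formula under the same condition would complete the analogy with Sontag's. Non-polynomial nonlinearities, and large-time stabilization for non-explosive reactions when the condition fails, are not treated here.

\end{document}
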